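# Uncorrelated Gaussian Designs Are Extremal for Restricted Eigenvalue Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Raskutti, Wainwright and Yu (2010) proved that a matrix $X\in\mathbb R^{n\times p}$ with independent $N(0,\Sigma)$ rows satisfies a uniform lower bound on $\|Xv\|_2/\sqrt n$: a multiple of $\|\Sigma^{1/2}v\|_2$, less an $\ell_1$ penalty. We show that the best constants in this inequality, over all covariances with unit diagonal, are asymptotically those of $\Sigma=I$. The same holds for every symmetric norm that is negligible on a coordinate vector. The error tends to zero with $n$, uniformly in the dimension, the covariance and the norm. For the $\ell_1$ norm and large $p/n$, we show that the optimal ratio of penalty to leading constant is $(\tau_*+O(1/\tau_*))/\sqrt n$, where $\tau_*$ is the upper $n/p$ quantile of the standard normal law. Gordon's inequality does not reach this accuracy even when $\Sigma=I$.

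**Keywords:** restricted eigenvalue, Lasso, symmetric norm, Gaussian comparison inequality, Ruelle cascade

## 1. Introduction

When a linear model has more covariates than observations, its design matrix has a large nullspace. Methods such as the Lasso succeed when the design is nevertheless well conditioned on approximately sparse vectors, a requirement formalized by the restricted eigenvalue condition of Bickel et al. (2009). Observed covariates are usually correlated, so it matters how much correlation costs in verifying this condition.

For a matrix $X$ with independent $N(0,\Sigma)$ rows, Raskutti et al. (2010, Theorem 1) showed that with probability at least $1-c'e^{-cn}$,
$$\frac{\|Xv\|_2}{\sqrt n}\ge\frac14\|\Sigma^{1/2}v\|_2-9\rho(\Sigma)\sqrt{\frac{\log p}{n}}\,\|v\|_1\qquad\text{for all }v\in\mathbb R^p,\tag{1}$$
where $\rho^2(\Sigma)=\max_j\Sigma_{jj}$. Later work improved the constants and the logarithm, and treated other penalties and distributions. These results give sufficient conditions. They do not identify the best inequality of this form, or the covariance for which it is hardest to satisfy.

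Our main result is that the hardest covariance is the identity. An inequality like (1) that holds for uncorrelated covariates holds for all correlation matrices, with asymptotically the same constants. This remains true for general symmetric norms, up to one explicit term that cannot be reduced. Our second result gives explicit constants for the $\ell_1$ norm that are correct to second order.

Section 2 fixes notation. Section 3 states the results, relates them to earlier work and gives examples. Sections 4 and 5 contain the proofs, and the appendices collect the tools they use.

## 2. Background

### 2.1 The Restricted Eigenvalue Condition

A positive semidefinite matrix $\Sigma$ satisfies the *restricted eigenvalue (RE) condition* of order $k$ with parameters $(\alpha,\gamma)$ if $\|\Sigma^{1/2}v\|_2\ge\gamma\|v\|_2$ whenever $\|v_{S^c}\|_1\le\alpha\|v_S\|_1$ for some set $S$ of size $k$. For $X^TX/n$ and suitable $\alpha$, this condition yields exact recovery by basis pursuit and the standard error bounds for the Lasso. Inequalities like (1) transfer it from $\Sigma$ to $X^TX/n$.

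### 2.2 Symmetric Norms and the Best Constant

A norm $\Omega$ on $\mathbb R^p$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Its dual $\Omega^*$ is then symmetric too. The sum of the $m$ largest absolute entries of $v$ is
$$\operatorname{top}_m(v)=\min_{t\ge0}\Big\{mt+\sum_j(|v_j|-t)_+\Big\}.\tag{2}$$
Ky Fan's dominance principle states that if $\operatorname{top}_m(z)\le\operatorname{top}_m(v)$ for all $m$, then $\Omega(z)\le\Omega(v)$ for every symmetric norm (Bhatia, 1997, Chapter IV).

Write $X=WA$, where $A=\Sigma^{1/2}$ and $W$ has independent standard normal entries. Define
$$M(\Sigma,\Omega)=\inf_{\|Av\|_2=1}\Big\{\frac{\|Xv\|_2}{\sqrt n}+\Omega(v)\Big\},\qquad a_n(\Sigma,\Omega)=\mathbb E\,M(\Sigma,\Omega).$$
Thus $M(\Sigma,\Omega)$ is the largest $a$ such that $\|Xv\|_2/\sqrt n\ge a\|Av\|_2-\Omega(v)$ for all $v$. Throughout, $Z$ is standard normal and $\bar\Phi(t)=\mathbb P(Z>t)$.

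## 3. Main Results and Their Consequences

### 3.1 Statement of Main Results

Let $D$ be the diagonal matrix with entries $\sqrt{\Sigma_{jj}}$, so that $\Omega(Dv)\le\rho(\Sigma)\Omega(v)$. Below, $\epsilon_n$ is a universal sequence tending to zero.

**Theorem 1.** *For all $n,p$, every covariance $\Sigma$, every symmetric norm $\Omega$ and every $t>0$, with probability at least $1-e^{-nt^2/2}$,*
$$\frac{\|Xv\|_2}{\sqrt n}\ge\big(a_n(I,\Omega)-\Omega(e_1)-\epsilon_n-t\big)\|\Sigma^{1/2}v\|_2-\Omega(Dv)\qquad\text{for all }v\in\mathbb R^p.$$
*For $\Sigma=I$, the inequality with leading constant $a_n(I,\Omega)+t$ fails with probability at least $1-e^{-nt^2/2}$.*

The leading constant is therefore asymptotically the best possible whenever $\Omega(e_1)\to0$. For the penalty in (1), with unit variances, this means $\log p=o(n)$.

**Theorem 2.** *(a) For all $n,p,\Sigma$ and all $\tau,t>0$, with probability at least $1-e^{-nt^2/2}$,*
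$$\frac{\|Xv\|_2}{\sqrt n}\ge\Big(1-\frac8{\tau^2}\sqrt{\frac pn\,\bar\Phi(\tau)}-\epsilon_n-t\Big)\|\Sigma^{1/2}v\|_2-\frac{\tau}{\sqrt n}\|Dv\|_1\qquad\text{for all }v\in\mathbb R^p.$$
*(b) Let $\Sigma=I$ and $p/n\to\delta\in(2,\infty)$, and define $\tau_*$ by $\bar\Phi(\tau_*)=1/\delta$. Fix $a,\tau>0$ with $\tau/a<\tau_*$. With probability tending to one, some $v$ violates $\|Xv\|_2/\sqrt n\ge a\|v\|_2-\tau\|v\|_1/\sqrt n$.*

**Corollary 1 (Restricted eigenvalues).** *Let $p>2n$ and $\bar\Phi(\tau_*)=n/p$. Suppose $\Sigma$ satisfies the RE condition of order $k$ with parameters $(\alpha,\gamma)$. With probability at least $1-e^{-nt^2/2}$, so does $X^TX/n$, with $\gamma$ replaced by*
$$\big(1-8/\tau_*^2-\epsilon_n-t\big)\gamma-(1+\alpha)\rho(\Sigma)\,\tau_*\sqrt{k/n},$$
*provided this number is positive.*

**Proof.** Vectors in the RE cone satisfy $\|v\|_1\le(1+\alpha)\sqrt k\|v\|_2$. Apply Theorem 2(a) with $\tau=\tau_*$. ∎

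**Remarks.**

(a) For $p\ge2$, taking $\tau=9\sqrt{\log p}$ and $t=1/2$ in Theorem 2(a) recovers (1).

(b) Let $n\to\infty$ with $p/n\to\delta$ large. By Theorem 2, the smallest ratio $\tau/a$ valid for all correlation matrices lies between $\tau_*$ and $\tau_*/(1-8/\tau_*^2)$. Its square is therefore
$$2\log\delta-\log\log\delta+O(1).\tag{3}$$

(c) The proofs use compactness and give no rate for $\epsilon_n$. In particular, (3) takes the limit in $n$ before the limit in $\delta$.

### 3.2 Comparison to Related Work

Rudelson and Zhou (2013), Oliveira (2016) and Lecué and Mendelson (2017) obtain RE properties for non-Gaussian rows. Bellec et al. (2018) treat the sorted $\ell_1$ norm. These papers aim at the order of the sample size rather than the optimal constants. Our results concern Gaussian rows only.

For correlated Gaussian designs, the sharpest earlier bounds we know rest on the inequality of Gordon (1988). Zhou et al. (2021) use it to reach a leading constant near one. Combined with localized width estimates such as those of Bellec (2019), it replaces $\log p$ by a multiple of $\log(p/n)$, the order found by Garnaev and Gluskin (1984). The method is tight for convex problems, such as the Lasso with a fixed signal (Celentano et al., 2023).

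The minimization defining $M$ is not convex, and here Gordon's inequality is not tight. For $\Sigma=I$ it gives the leading constant $1-\sqrt{\delta\,\mathbb E(|Z|-\tau)_+^2}$. For large $\tau$, this loss exceeds the one in Theorem 2(a) by a factor of order $\tau$. Optimizing it gives $2\log\delta+\log\log\delta+O(1)$ in place of (3). For the same reason, Theorem 1 does not follow from comparing Gaussian widths, for instance through the inequality of Šidák (1967). That would compare two lower bounds, whereas Theorem 1 compares the true values. Stojnic (2013) improves on Gordon's bound for restricted isometry constants when the entries are independent.

Our proof borrows from spin glass theory: the interpolation of Guerra (2003), the cavity scheme of Aizenman et al. (2003) in the spherical form of Chen (2013), and the ultrametricity theorem of Panchenko (2013). Variational formulas for the related perceptron and Hopfield models were recently obtained by OpenAI (2026), Camilli et al. (2026) and Ali et al. (2026). Lemmas 2 and 3 below are bounds of that kind, and we claim no novelty for their scheme. The step that handles arbitrary correlation is Lemma 1.

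### 3.3 Some Illustrative Examples

**Example 1 (Sorted $\ell_1$ norms).** Let $\Omega(v)=n^{-1/2}\sum_j\lambda_j|v|_{(j)}$, with weights and absolute entries in decreasing order and $\lambda_1=o(\sqrt n)$. By Theorem 1, weights that achieve a given leading constant for independent covariates achieve it asymptotically for every correlation matrix. This includes Toeplitz, spiked and singular matrices.

**Example 2 (The term $\Omega(e_1)$ is needed in full).** Let $\Omega=c\|\cdot\|_2$, $p\to\infty$ and $p/n\to0$, so that $a_n(I,\Omega)\to1+c$. If all entries of $\Sigma$ equal one, the vector $v=(1/p,\dots,1/p)$ shows that $a_n(\Sigma,\Omega)\le1+o(1)$.

**Example 3 (Permutation invariance is needed).** Let $n=m^2$, split $p=n^2$ covariates into groups $G$ of size $m$, and put $\Omega(v)=2\sqrt{m/n}\sum_G\|v_G\|_2$. Then $\Omega(e_j)\to0$, and Gordon's inequality gives $a_n(I,\Omega)\to1$. Now let the covariates be identical within groups and independent across groups. The problem becomes an uncorrelated one with $n^{3/2}$ columns and penalty $2\|\cdot\|_1/\sqrt n$. Theorem 2(b), applied to $\delta n$ of these columns with $\delta$ arbitrarily large, gives $a_n(\Sigma,\Omega)\to0$.

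## 4. Proof of Theorem 1

### 4.1 Proof Outline

We can write $X=\widetilde XD$, where $\widetilde X$ has unit variances, so we assume that $\Sigma$ has unit diagonal. The variable $M$ is $n^{-1/2}$-Lipschitz in $W$. Gaussian concentration gives the last assertion of the theorem. It also reduces the first assertion to showing that
$$\liminf_{n\to\infty}\big[a_n(\Sigma,\Omega)-a_n(I,\Omega)+\Omega(e_1)\big]\ge0\tag{4}$$
when $p,\Sigma,\Omega$ depend arbitrarily on $n$.

We may assume that $\Sigma$ is invertible. Indeed, for $\Sigma_\eta=(1-\eta)\Sigma+\eta I$, testing with fixed vectors gives $\limsup_{\eta\to0}M(\Sigma_\eta,\Omega)\le M(\Sigma,\Omega)$. These variables are dominated by $\|W\|_{\rm op}/\sqrt n+\Omega(e_1)$, so the inequality passes to expectations.

By taking subsequences, assume that $p/n\to\delta\in[0,\infty]$. The choice $v=e_1$ gives
$$a_n(I,\Omega)-\Omega(e_1)\le1.\tag{5}$$
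The smallest singular value of $W$ gives $a_n(\Sigma,\Omega)\ge1-\sqrt{p/n}$, which settles $\delta=0$. Section 4.6 treats $\delta=\infty$. Until then, $0<\delta<\infty$.

Let $\mathcal F$ be the class of even, convex, Lipschitz functions $f:\mathbb R\to[0,\infty)$. For $f\in\mathcal F$, $\nu>0$ and a penalty $F\ge0$, put
$$\ell_f(v)=\frac1n\sum_jf(\sqrt n\,v_j),\qquad Q_\nu(\Sigma,F)=\min_{\|Av\|_2=1}\Big\{\frac{\|Xv\|_2^2}{2\nu n}+F(v)\Big\}.$$
A *smooth penalty* is a function $F=\Theta(\ell_{f_1},\dots,\ell_{f_k})$, with $\Theta$ and the $f_i$ independent of $n$, such that:

- each $f_i\in\mathcal F$ is smooth, and $f_i''$ has compact support;
- $\Theta\ge0$ is convex, nondecreasing in each argument, and has a Lipschitz gradient.

For such $F$, and for $F=\ell_f$, the mean of $Q_\nu$ is bounded (take $v=e_1$) and $\sqrt{Q_\nu}$ is $(2\nu n)^{-1/2}$-Lipschitz in $W$. Hence $Q_\nu-\mathbb EQ_\nu\to0$ in probability.

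**Proposition 1.** *For every smooth penalty $F$ and every $\nu>0$,*
$$\limsup\mathbb EQ_\nu(I,F)\le\liminf\mathbb EQ_\nu(\Sigma,F).$$

The argument has four steps.

1. An auxiliary functional, which refines the Gaussian width, is largest at $\Sigma=I$.
2. This functional yields a lower bound on $Q_\nu$ for every $\Sigma$.
3. The best such bound is attained for $\Sigma=I$, which proves Proposition 1.
4. Majorization carries the proposition over to symmetric norms.

### 4.2 Comparing the Auxiliary Problems

A *profile* is a continuous function $\kappa:[0,S]\to(0,\infty)$ that is linear with slope $\mu_l$ on each interval of a partition $0=s_0<\dots<s_r=S$, where $0<\mu_1<\dots<\mu_r$. Given $U:\mathbb R^d\to\mathbb R$, set $U(S,\cdot)=U$ and
$$U(s,h)=\frac1{\mu_l}\log\mathbb E\exp\big\{\mu_lU(s_l,h+\sqrt{s_l-s}\,g)\big\},\qquad s_{l-1}\le s<s_l,\tag{6}$$
where $g\sim N(0,I_d)$. Write $\mathcal T(U)=U(0,0)$. This functional is monotone, commutes with adding constants, and depends on $\kappa$ only through the $s_l$ and $\mu_l$.

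For $f\in\mathcal F$, define
$$U_\Sigma(h)=\max_{v\in\mathbb R^p}\Big\{h^TAv-\frac{\kappa(S)}2\|Av\|_2^2-\sum_jf(v_j)\Big\}.$$
Let $\phi(s,h)$ be the function (6) in the scalar case $p=1$, $A=1$, and put $\Lambda(f,\kappa)=\phi(0,0)$. By independence, $\mathcal T(U_I)=p\Lambda(f,\kappa)$.

**Lemma 1.** *For every invertible correlation matrix, $\mathcal T(U_\Sigma)\le p\Lambda(f,\kappa)$.*

**Proof.** We first show that $\phi(s,\cdot)$ is finite, even and convex, and that $\phi(s,h)-h^2/(2\kappa(s))$ is concave. At $s=S$ this holds because $\phi(S,\cdot)$ is the conjugate of an even, $\kappa(S)$-strongly convex function. Going backwards, finiteness follows from $\mu_l(s_l-s)<\kappa(s_l)$, and convexity from Hölder's inequality. Since $\kappa(s_l)=\kappa(s)+\mu_l(s_l-s)$, the quadratic form
$$\frac{\mu_ly^2}{\kappa(s_l)}-\frac{(y-h)^2}{s_l-s}-\frac{\mu_lh^2}{\kappa(s)}$$
is nonpositive by Cauchy–Schwarz. So $\exp\{\mu_l[\phi(s,h)-h^2/(2\kappa(s))]\}$ is a marginal of a log-concave function of $(y,h)$. By Prékopa's theorem it is log-concave.

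Jensen's inequality gives $\phi(s,\cdot)\ge\phi(S,\cdot)$, so $\phi$ grows superlinearly. For $s<S$, it is smooth on each interval of the partition, and differentiating (6) gives
$$\partial_s\phi+\tfrac12(\phi_{hh}+\kappa'\phi_h^2)=0,\qquad0<\phi_{hh}\le1/\kappa(s).\tag{7}$$
The strict inequality holds because $\phi_{hh}$ is at least $\mu_l$ times the variance of the nonconstant function $\phi_h(s_l,\cdot)$ under a tilted Gaussian law.

Now set
$$f_s(w)=\sup_h\{hw-\phi(s,h)\}-\tfrac12\kappa(s)w^2.$$
By (7) and Legendre duality,
$$f_s''=\frac1{\phi_{hh}}-\kappa(s)\ge0,\qquad\partial_sf_s=\frac1{2(\kappa(s)+f_s'')}.\tag{8}$$
Moreover $f_s\uparrow f$ as $s\uparrow S$. The convergence is uniform because $\partial_sf_s$ is bounded.

Consider
$$\Psi(s,h)=\max_v\Big\{h^TAv-\frac{\kappa(s)}2\|Av\|_2^2-\sum_jf_s(v_j)\Big\}.$$
This function is continuous and bounded below, and $\Psi(S,\cdot)=U_\Sigma$. For $s<S$, the objective is smooth and strongly concave. Let $v$ be its maximizer and let $E$ be diagonal with entries $E_j=f_s''(v_j)\ge0$. Then
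$$\nabla\Psi=Av,\qquad\Delta\Psi=\operatorname{tr}\big[\Sigma(\kappa\Sigma+E)^{-1}\big],\qquad\partial_s\Psi=-\frac{\kappa'}2\|Av\|_2^2-\frac12\sum_j\frac1{\kappa+E_j}.$$
Every positive definite matrix $P$ satisfies $(P^{-1})_{jj}\ge1/P_{jj}$. Since $\Sigma_{jj}=1$,
$$\kappa\,\Delta\Psi=p-\sum_jE_j\big[(\kappa\Sigma+E)^{-1}\big]_{jj}\le\sum_j\frac{\kappa}{\kappa+E_j}.$$
Therefore
$$\partial_s\Psi+\tfrac12\big(\Delta\Psi+\kappa'\|\nabla\Psi\|_2^2\big)\le0.$$
By Itô's formula, $e^{\mu_l\Psi}$ evaluated along Brownian motion is a nonnegative local supermartingale on $[s_{l-1},s_l)$. Fatou's lemma shows that $\Psi$ satisfies (6) with "$\ge$" in place of equality. Thus $\mathcal T(U_\Sigma)\le\Psi(0,0)$. Finally, evenness and convexity give $\Psi(0,0)=-pf_0(0)=p\phi(0,0)$. ∎

As in Auffinger and Chen (2015), we will also use the diffusion
$$dY_s=\kappa'(s)\phi_h(s,Y_s)\,ds+dB_s,\qquad Y_0=0,\tag{9}$$
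where $B$ is a Brownian motion. It is a Doob transform: its transition from $s_{l-1}$ to $s_l$ has density $\exp\{\mu_l[\phi(s_l,Y_{s_l})-\phi(s_{l-1},Y_{s_{l-1}})]\}$ relative to the Brownian one.

### 4.3 A Lower Bound for Every Covariance

Given a continuous $b:[0,1]\to(0,\infty)$, put $s(q)=\int_0^qb^2$ and $S=s(1)$, and let $s(q)=0$ for $q<0$. Call $(b,\kappa)$ *admissible* if $\kappa$ is a profile on $[0,S]$. Define
$$J(f,b,\kappa)=\int_0^1\Big\{b(q)-\frac\nu2b(q)^2-\frac12\kappa(s(q))\Big\}dq-\delta\Lambda(f,\kappa).$$

**Lemma 2.** *For $f\in\mathcal F$ and admissible $(b,\kappa)$, we have $\liminf\mathbb EQ_\nu(\Sigma,\ell_f)\ge J(f,b,\kappa)$.*

**Proof.** We use the notation and results of Appendix B. For unit vectors $x$, put $F(x)=\ell_f(A^{-1}x)$. Cover the sphere by at most $(C/\eta)^p$ closed sets of diameter at most $\eta$, and let $\mathcal X$ consist of one minimizer of $F$ from each. Restricting $x=Av$ to $\mathcal X$ increases $Q_\nu$ by at most $\eta\|W\|_{\rm op}^2/(\nu n)$, which has mean $O(\eta)$. Denote the restricted minimum by $Q'$.

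Fix $\beta>\mu_r$. Take the cascade $(\varrho_\omega)$ with $m_l=\mu_l/\beta$ and $s(q_l)=s_l$. Put $\xi(q)=\int_0^qs$ and $\vartheta(q)=qs(q)-\xi(q)$. Let $h_\omega\in\mathbb R^p$ and $y_\omega\in\mathbb R$ be independent Gaussian fields on the leaves, with covariances $s(q)I_p$ and $\vartheta(q)$ at overlap $q$.

Following Franz and Leone (2003), let the number of rows $\pi(t)$ be Poisson with mean $t$. For independent standard Gaussian rows $g_i$ and $0\le t\le n$, define
$$H_t(x,\omega)=-\frac\beta{2\nu}\sum_{i\le\pi(t)}(g_i^Tx)^2-\beta nF(x)+\beta\sqrt{n-t}\,h_\omega^Tx+\beta\sqrt t\,y_\omega+H^{\rm pert}(x),$$
$$\varphi(t)=\mathbb E\log\sum_\omega\varrho_\omega\sum_{x\in\mathcal X}e^{H_t(x,\omega)}.$$
Let $q_{12}$ be the overlap of two sampled leaves. Differentiating the Poisson weights and integrating by parts in the Gaussian fields gives
$$\varphi'(t)=\mathbb E\log\big\langle e^{-\beta(g^Tx)^2/2\nu}\big\rangle+\frac{\beta^2}2\mathbb E\big\langle R_{12}s(q_{12})-\vartheta(q_{12})-\xi(1)\big\rangle,$$
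where $g$ is a fresh row. This is bounded uniformly in $n$, $t$ and the perturbation parameters $u$. Since $\xi$ is convex on $[-1,1]$,
$$R_{12}s(q_{12})-\vartheta(q_{12})\le\xi(R_{12}).$$

Take any times $t_n\in(0,n)$ and any regular sequence of parameters. Pass to a subsequence on which the overlap array converges, with $R_{12}$ having limit law $\zeta$. With $b_\zeta$ as in (17), two integrations by parts give
$$\beta\Big(\xi(1)-\int\xi\,d\zeta\Big)=\int_0^1b^2\Big(\frac1{b_\zeta}-\nu\Big).$$
Lemma 5(a) then yields
$$\limsup\varphi'(t_n)\le-\frac\beta2\int_0^1\Big(b_\zeta+\frac{b^2}{b_\zeta}-\nu b^2\Big)\le-\beta\int_0^1\Big(b-\frac\nu2b^2\Big).$$
The times $t_n$ were arbitrary. After averaging over $u$, we conclude that
$$\varphi(n)-\varphi(0)\le-\beta n\int_0^1\Big(b-\frac\nu2b^2\Big)+o(n).$$

At $t=n$ the two sums factor. By (B1) and the identity $\sum_l\mu_l[\vartheta(q_l)-\vartheta(q_{l-1})]=\int_0^1q\,d\kappa(s(q))$,
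$$\varphi(n)\ge-\beta n\,\mathbb EQ'+\frac{\beta n}2\Big(\kappa(S)-\int_0^1\kappa(s(q))\,dq\Big)-o(n).$$
At $t=0$, every unit $x$ satisfies $\sqrt n\,h^Tx-nF(x)\le n\kappa(S)/2+U_\Sigma(h)$. Apply (B1) to the maximum of the left side over $\mathcal X$, and then use monotonicity of $\mathcal T$ and Lemma 1. This gives
$$\varphi(0)\le\log|\mathcal X|+\beta n\kappa(S)/2+\beta p\Lambda(f,\kappa)+o(n).$$
The last three displays give $\liminf\mathbb EQ'\ge J-\delta\log(C/\eta)/\beta$. Let $\beta\to\infty$ and then $\eta\to0$. ∎

### 4.4 A Matching Upper Bound for the Identity

Let $F=\Theta(\ell)$ be a smooth penalty, where $\ell=(\ell_{f_1},\dots,\ell_{f_k})$. For $y\in\mathbb R^k$, put
$$f^y=\sum_i\partial_i\Theta(y)f_i\in\mathcal F,\qquad c^y=\Theta(y)-y^T\nabla\Theta(y).$$
Let $\mathcal E$ be the supremum of $c^y+J(f^y,b,\kappa)$ over $y$ and admissible pairs. Convexity gives $F\ge c^y+\ell_{f^y}$, so Lemma 2 shows that $\liminf\mathbb EQ_\nu(\Sigma,F)\ge\mathcal E$. Proposition 1 therefore follows from the next lemma.

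**Lemma 3.** $\limsup\mathbb EQ_\nu(I,F)\le\mathcal E$.

**Proof.** Fix $\beta\ge2$ and $\eta>0$. In dimension $N$, let $n=N/\delta$, which need not be an integer, and let $W$ have $\pi(n)$ rows. Let $\ell_i^\circ$ be defined like $\ell_{f_i}$, with $wf_i'(w)$ in place of $f_i(w)$. The coordinates of $\ell$ and $\ell^\circ$ are bounded on the unit sphere, and we use them as the observables in $H^{\rm pert}$. With $dx$ the uniform probability on the sphere, put
$$Z_N=\int\exp\Big\{-\frac\beta{2\nu}\|Wx\|_2^2-\beta nF(x)+H^{\rm pert}(x)\Big\}dx,\qquad\Delta_N(u)=\mathbb E\log Z_{N+1}-\mathbb E\log Z_N.$$
The perturbation, the Poisson row count and the change from the original $n$ to $p/\delta$ each alter $\mathbb E\log Z_p$ by $o(p)$. Bounding the integrand by its maximum therefore gives
$$\frac\delta{\beta p}\mathbb E\log Z_p\le-\mathbb EQ_\nu(I,F)+o(1).\tag{10}$$
We will show that $\Delta_N(u)$ is bounded below uniformly, and that along every regular sequence
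$$\liminf\frac\delta\beta\Delta_N\ge-\mathcal E-2\eta-C\frac{\log\beta}\beta,\tag{11}$$
where $C$ depends only on $\delta,\nu,F$. The same bound then holds for the average over $u$. Summing over $N$, using (10), and letting $\eta\to0$ and $\beta\to\infty$ proves the lemma.

To prove (11), pass to a subsequence on which the overlap array converges and $\mathbb E\langle(\ell,\ell^\circ)\rangle\to(y,y^\circ)$. By regularity, $(\ell,\ell^\circ)\to(y,y^\circ)$ in probability under $\mathbb E\langle\cdot\rangle$. Let $\zeta$ be the limit law of $R_{12}$, let $b=b_\zeta$, and define $s$ and $S$ from $b$. Write $f=f^y$, $c=c^y$ and $L=\nabla\Theta(y)^Ty^\circ$.

*The residuals.* We claim that, in $L^2(\mathbb E\langle\cdot\rangle)$,
$$\frac{(Wx^1)^TWx^2}{\nu^2n}-s(R_{12})\to0,\qquad\frac{\|Wx\|_2^2}{\nu^2n}\to S.\tag{12}$$
Up to a negligible term, the first expression is $n^{-1}\sum_{i\le\pi(n)}D_i$, with $D_i$ as in Lemma 5(b). Expand its square. By the Mecke formula, the off-diagonal terms contribute exactly $\mathbb E\langle D_1D_2\rangle'$, which tends to zero by that lemma. The diagonal terms contribute $O(1/n)$, by the moment bound in its proof. The second limit follows in the same way.

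*Adding a coordinate.* Put $n'=n+1/\delta$. A uniform unit vector in dimension $N+1$ can be written as
$$x'=\big(\sqrt{1-w^2/n'}\;x,\;w/\sqrt{n'}\big).$$
Here $x$ is uniform and $w$ is independent of $x$, with a density that converges locally uniformly to that of $N(0,1/\delta)$. We lower $Z_{N+1}$ by restricting to $|w|\le\Gamma+1$, for a constant $\Gamma$ chosen below.

On this set, the perturbations at $x'$ and at $x$ differ by $O(n^{-1/4})$ in mean and covariance. By Gaussian interpolation, replacing one by the other costs $o(1)$. Thus $\Delta_N\ge\mathbb E\log\langle V_N\rangle-o(1)$, where $V_N(x)$ is the ratio of the two unperturbed Gibbs weights, integrated against the law of $w$ over $|w|\le\Gamma+1$.

The larger system has one new column $g_0$ and $\pi'\sim\text{Poisson}(1/\delta)$ new rows. On the old rows, the squared norm increases by
$$\frac{w^2}{n'}\big(\|g_0\|_2^2-\|Wx\|_2^2\big)+\frac{2w}{\sqrt{n'}}\sqrt{1-\frac{w^2}{n'}}\;g_0^TWx.$$
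The old coordinates $\sqrt n\,x_j$ are multiplied by $1+(1-\delta w^2)/(2N)+O(N^{-2})$. Taylor's formula therefore shows that, in probability,
$$n'F(x')-nF(x)=\frac c\delta+\frac{1-\delta w^2}{2\delta}L+f(w)+o(1).$$
Put $h(x)=-g_0^TWx/(\nu\sqrt n)$, and let $z_i(x)$ be the inner product of $x$ with the first $N$ entries of the $i$th new row. By (12), $V_N-V\to0$ in probability, where
$$V=e^{-\beta(c+L/2)/\delta}\prod_{i\le\pi'}e^{-\beta z_i^2/2\nu}\;\sqrt{\frac\delta{2\pi}}\int_{|w|\le\Gamma+1}e^{\beta(wh-f(w)-Kw^2/2)}\,dw,$$
$$K=\frac1\nu-\nu S-L+\frac\delta\beta.$$

For a constant $C'$ depending also on $\beta$ and $\Gamma$, we have $\log V_N\le C'(1+\|W\|_{\rm op}^2/n+|h|)$. Given $W$ and $x$, the variable $h$ is Gaussian with variance at most $\|W\|_{\rm op}^2/(\nu^2n)$. Every fixed exponential moment of $\|W\|_{\rm op}^2/n$ is bounded for large $N$. Also, $-\log V_N$ is at most a constant times $1+|h|+\|g_0\|_2^2/n$ plus a sum of $2\pi'$ squared standard normals. So $\mathbb E\langle V_N^2+(\log V_N)^2\rangle$ is bounded uniformly in $u$. In particular, $\Delta_N(u)$ is bounded below.

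By (12), the field $h$ has limiting covariance $s(R_{12})$. By (B3) and (B4), the limit of $\mathbb E\log\langle V_N\rangle$ equals the limit of $\mathbb E\log\langle V\rangle$ along cascades whose overlap laws tend to $\zeta$. For each cascade we recompute $b,s,S,K$ from its own overlap law, and keep $f,c,L$ fixed. It remains to bound the cascade value uniformly.

*Evaluation on a cascade.* Let
$$U_K^\Gamma(h)=\max_{|w|\le\Gamma}\{wh-f(w)-Kw^2/2\}.$$
Since $S\le\nu^{-2}$, the numbers $|K|,|L|,|c|,f(0)$ and the Lipschitz constant of $f$ are at most $C$. Apply Jensen's inequality on the interval of length $2/\beta$ centered at a maximizer. This shows that the integral in $V$ is at least $\exp\{\beta U_K^\Gamma(h)-C\log\beta\}$. Independent fields contribute additively in (B1), so Lemma 5(a) gives
$$\frac\delta\beta\mathbb E\log\langle V\rangle\ge-c-\frac L2-\frac12\int_0^1b+\delta\,\mathcal T(U_K^\Gamma)-C\frac{\log\beta}\beta,\tag{13}$$
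where $\mathcal T$ uses $s_l=s(q_l)$ and $\mu_l=\beta m_l$.

Define $\kappa(s(q))=b(q)-\nu S-L+\delta/\beta$. Since $b'=\beta m_lb^2$ on $(q_{l-1},q_l)$, this function has slopes $\mu_l$, and $\kappa(S)=K$. It need not be positive, so we distinguish two cases.

If $\kappa(0)\le-\eta$, the single choice $w=\Gamma$ gives
$$\mathcal T(U_K^\Gamma)\ge-\kappa(0)\Gamma^2/2-f(\Gamma)\ge\eta\Gamma^2/2-C(1+\Gamma).$$
For large $\Gamma$, the right side of (13) then exceeds $-\mathcal E$.

If $\kappa(0)>-\eta$, then $\tilde\kappa=\kappa+2\eta$ is a profile bounded below by $\eta$. The functions $U^\infty_{K+2\eta}$ and $U^\Gamma_{K+2\eta}$ agree for $|h|\le\eta\Gamma$, and elsewhere differ by at most $h^2/(2\eta)$. Let $Y$ be the diffusion (9) for $(f,\tilde\kappa)$. Jensen's inequality at each level of (6), under the transitions of $Y$, gives
$$\Lambda(f,\tilde\kappa)-\mathcal T(U^\Gamma_{K+2\eta})\le\mathbb E\big(U^\infty_{K+2\eta}-U^\Gamma_{K+2\eta}\big)(Y_S)\le\frac{\mathbb EY_S^4}{2\eta^3\Gamma^2}.$$
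By (7), the drift of $Y$ is at most $\beta|Y|/\eta$ in absolute value. Gronwall's inequality bounds $\mathbb EY_S^4$ in terms of $\beta,\eta,\nu$. Since $U_K^\Gamma\ge U_{K+2\eta}^\Gamma$, one choice of $\Gamma$ gives $\delta\mathcal T(U_K^\Gamma)\ge\delta\Lambda(f,\tilde\kappa)-\eta$ for all cascades in this case. Direct substitution gives
$$J(f,b,\tilde\kappa)=\frac12\int_0^1b+\frac L2-\frac\delta{2\beta}-\eta-\delta\Lambda(f,\tilde\kappa).$$
So the right side of (13) is at least $-c-J(f,b,\tilde\kappa)-2\eta-C\log\beta/\beta$. This proves (11). ∎

### 4.5 Extension to All Symmetric Norms via Majorization

We now prove (4) for $0<\delta<\infty$. By (5), we may assume that $a:=a_n(\Sigma,\Omega)\le1$. Fix a small $\varepsilon>0$, and then $\eta>0$ much smaller than $\varepsilon^2$. In this subsection, constants $C$ depend only on $\delta$.

*Matching a minimizer.* Let $(t_i)$ be a grid of mesh at most $\eta$ in $[0,\varepsilon^{-1/2}]$. Let $f_i$ be the convolution of $(|w|-t_i)_+$ with a smooth even density supported in $[-\eta,\eta]$, and write $\ell_i=\ell_{f_i}$. For large $n$, all unit vectors satisfy $\ell_i\le C_0:=2(1+\delta)$.

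With probability tending to one, some $v$ with $\|Av\|_2=1$ satisfies $\|Xv\|_2/\sqrt n+\Omega(v)\le a+\eta$. The vector
$$\big(\|Xv\|_2/\sqrt n,\ (\min\{\ell_i(v),C_0\})_i\big)$$
then lies in a fixed bounded box in the positive orthant. Divide the box into cubes of side $\eta$. Along a subsequence, one fixed cube contains such a vector with probability bounded away from zero. Let $(\nu,(c_i)_i)$ be its upper corner. For each $n$, fix one realization of this event and a corresponding vector $v^0$. Then $v^0$ is deterministic, and
$$\nu+\Omega(v^0)\le a+2\eta,\qquad\ell_i(v^0)\ge c_i-\eta.\tag{14}$$

Consider the smooth penalty
$$F=\frac\nu{\eta^2}\sum_{i:\,c_i<C_0}(\ell_i-c_i)_+^2.$$
On the event just described, $Q_\nu(\Sigma,F)\le\nu/2$. Concentration and Proposition 1 give $Q_\nu(I,F)\le\nu/2+o(1)$ in probability. So with probability tending to one, there is a unit vector $x$ with $\|Wx\|_2/\sqrt n\le\nu+\eta$ and $\ell_i(x)\le c_i+\eta\le\ell_i(v^0)+2\eta$ for all $i$. The grid and the smoothing contribute errors at most $C\eta$. Hence, for small $\eta$,
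$$\sum_j(\sqrt n|x_j|-t)_+\le\sum_j(\sqrt n|v_j^0|-t)_++\varepsilon^2n\qquad\text{for }0\le t\le\varepsilon^{-1/2}.\tag{15}$$

*Obtaining exact majorization.* Let $H$ index the $\lceil\varepsilon n\rceil$ largest absolute entries of $x$. Put $z_j=0$ on $H$, and $z_j=\operatorname{sign}(x_j)(|x_j|-\varepsilon/\sqrt n)_+$ elsewhere. Then $\|x-x_H-z\|_2\le C\varepsilon$.

Suppose that $\sqrt n|z_j|>t\ge0$ for some $j$. Then every entry of $\sqrt n\,x$ in $H$ exceeds $t+\varepsilon$ in absolute value. This forces $t\le\varepsilon^{-1/2}$, and these entries contribute at least $\varepsilon^2n$ to the left side of (15). It follows that
$$\sum_j(\sqrt n|z_j|-t)_+\le\sum_j(\sqrt n|v_j^0|-t)_+\qquad\text{for all }t\ge0.$$
By (2) and Ky Fan's principle, $\Omega(z)\le\Omega(v^0)$.

*Replacing the large entries by one coordinate.* For each set $H$ of size $\lceil\varepsilon n\rceil$, let $y$ range over an $\varepsilon$-net of the unit ball of $\mathbb R^H$. The nets can be chosen so that there are at most $\exp\{Cn\varepsilon\log(1/\varepsilon)\}$ pairs $(H,y)$. Whenever the constraints are feasible, define
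$$G(H,y)=\min\Big\{\frac{\|W(y+z)\|_2}{\sqrt n}:\ z_H=0,\ \ \Omega(z)\le\Omega(v^0),\ \ \big|\|y+z\|_2-1\big|\le C\varepsilon\Big\}.$$
Since $\|W\|_{\rm op}\le C\sqrt n$ with probability tending to one, the preceding step produces a pair with $G(H,y)\le\nu+C\varepsilon$. Each $G(H,y)$ is $2/\sqrt n$-Lipschitz in $W$. By concentration and a union bound, some deterministic pair satisfies
$$\mathbb EG(H,y)\le\nu+C\sqrt{\varepsilon\log(1/\varepsilon)}.$$

The vector $Wy$ is independent of the columns outside $H$, and its law depends only on $\|y\|_2$. We may therefore replace $y$ by $\|y\|_2e_j$, with $j\in H$, without changing the law of $G(H,y)$. Normalize the resulting minimizer to unit length. Its $j$th coordinate is at most one, so
$$a_n(I,\Omega)\le\Omega(e_1)+\frac{\nu+\Omega(v^0)+C\sqrt{\varepsilon\log(1/\varepsilon)}}{1-C\varepsilon}.$$
Since $\varepsilon$ is arbitrary, this and (14) prove (4).

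### 4.6 The Regime $p/n\to\infty$

In this regime Gordon's inequality is accurate enough. Define $t_m$ by $\mathbb P(|Z|>t_m)=m/p$, and put
$$T(m)=m\,\mathbb E\big[|Z|\;\big|\;|Z|>t_m\big]=\min_{t\ge0}\{mt+p\,\mathbb E(|Z|-t)_+\}.$$
This function is increasing and concave, and $T(m)\ge cm\sqrt{\log(ep/m)}$. Let $\lambda\in\mathbb R^p$ be the nonincreasing vector whose partial sums are $mT(n)/n$ for $m\le n$ and $T(m)$ for $m\ge n$. Then $\lambda_1\ge t_n$ and $\lambda_1\sim\sqrt{2\log(p/n)}$.

**Lemma 4.** *Let $p/n\to\infty$ and $\theta=\sqrt n/\Omega^*(\lambda)$. Then*
$$a_n(\Sigma,\Omega)\ge\min\{1,\theta\}-o(1),\qquad a_n(I,\Omega)\le\Omega(e_1)+\min\{1,\theta\}+o(1).$$

**Proof.** Fix $\varepsilon>0$ and let $h\sim N(0,I_p)$. Choose a geometric grid of integers from $n$ to $p$ with ratios at most $1+\varepsilon$. Let $\mathcal K$ be the set of $y$ such that $\|Ay\|_\infty\le(1+\varepsilon)\lambda_1$ and $\operatorname{top}_m(Ay)\le(1+\varepsilon)T(m)$ at every grid point. Ky Fan's principle gives $\Omega^*(Ay)\le(1+\varepsilon)^2\Omega^*(\lambda)$ on $\mathcal K$.

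For $y=h$, each of the $p$ coordinate constraints fails with probability at most $(n/p)e^{-\varepsilon\lambda_1^2}$. The function $\operatorname{top}_m(Ah)$ is $m$-Lipschitz, and its mean is at most $T(m)$ by (2). Its constraint therefore fails with probability at most $(m/ep)^{c\varepsilon^2}$. These last bounds stay away from one and have bounded sum over the grid. The Gaussian correlation inequality gives $\mathbb P(h\in\mathcal K)\ge e^{-o(n)}$. Concentration then gives $\mathbb E\operatorname{dist}(h,\mathcal K)=o(\sqrt n)$.

For $\|Av\|_2=1$,
$$h^TAv\le\operatorname{dist}(h,\mathcal K)+(1+\varepsilon)^2\Omega^*(\lambda)\Omega(v).$$
Gordon's inequality yields $a_n(\Sigma,(1+\varepsilon)^2\Omega/\theta)\ge1-o(1)$. Since $a_n(\Sigma,c\Omega)\ge\min\{1,c\}a_n(\Sigma,\Omega)$ for every $c>0$, the first claim follows.

For the second claim, duality provides a nonincreasing $z\ge0$ with $\lambda^Tz=\sqrt n$ and $\Omega(z)\le\theta$. Averaging its first $n$ entries preserves both properties. We can then write $z=\sum_{m\ge n}c_m\mathbf 1_{\{1,\dots,m\}}$, with $c_m\ge0$ and $\sum_mc_mT(m)=\sqrt n$. Hence
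$$\|z\|_2\le\sum_mc_m\sqrt m\le C/\sqrt{\log(ep/n)}\to0.$$

Let $e=We_1/\|We_1\|_2$, and now put $h_j=e^TWe_j$ for $j\ge2$. These are independent standard normals. Place $z_1,\dots,z_{p-1}$ on coordinates $2,\dots,p$, ordered and signed like $h$, and call the result $\tilde z$. With $h_1=0$, we have $h^T\tilde z=\sum_mc_m\operatorname{top}_m(h)$.

Let $N_m$ count the entries of $h$ that exceed $t_m$ in absolute value. Conditioning on $N_m$ gives
$$T(m)\ge\mathbb E\operatorname{top}_m(h)\ge\frac{T(m)}m\mathbb E\min\{N_m,m\}\ge T(m)\big(1-2/\sqrt m\big).$$
Also $\operatorname{Var}\operatorname{top}_m(h)\le m$. So $h^T\tilde z/\sqrt n\to1$ in $L^1$. The component of $W\tilde z$ orthogonal to $e$ is conditionally Gaussian, with expected norm at most $\sqrt n\|z\|_2$.

Thus $v=e_1-\tilde z$ satisfies $\mathbb E\|Wv\|_2=o(\sqrt n)$, $\|v\|_2\ge1$ and $\Omega(v)\le\Omega(e_1)+\theta$. Together with (5), this proves the second claim. ∎

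Lemma 4 gives (4) for $\delta=\infty$, which completes the proof of Theorem 1.

## 5. Proof of Theorem 2

### 5.1 The Explicit Inequality

As in Section 4.1, it suffices to prove the bound on $a_n(\Sigma,\tau\|\cdot\|_1/\sqrt n)$, up to $o(1)$, for invertible correlation matrices and along sequences with $p/n\to\delta$.

The case $\delta=0$ follows as before. If $\delta=\infty$, the claimed constant is positive only when $\tau\ge(1-o(1))\sqrt{2\log(p/n)}$. Lemma 4 then applies with $\theta=\tau/\lambda_1\ge1-o(1)$.

Let $0<\delta<\infty$. The claim is trivial if $\tau\to0$. Otherwise, monotonicity in $\tau$ lets us assume that $\tau$ is fixed. We apply Lemma 2 with $f(w)=\tau|w|$ and $b\equiv1$. To bound $\Lambda$, we use a martingale representation in the spirit of Mourrat (2023). We test it against a Brownian motion that freezes at a boundary, an idea taken from the walk of Lovett and Meka (2015).

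For the diffusion (9), put $w_s=\phi_h(s,Y_s)$ and $\sigma_s=\phi_{hh}(s,Y_s)$. By (7), $w_0=0$ and $dw_s=\sigma_s\,dB_s$, with $\sigma_s$ bounded. By (8), the drift of $f_s(w_s)$ is $\sigma_s-\kappa(s)\sigma_s^2/2$. Its martingale part is square integrable, since $f_s'(w_s)=Y_s-\kappa(s)w_s$. As $\Lambda=-f_0(0)$, we obtain
$$\Lambda(f,\kappa)=\mathbb E\int_0^1\Big(\sigma_s-\frac{\kappa(s)}2\sigma_s^2\Big)ds-\tau\,\mathbb E|w_1|.$$
Let $T$ be the first time that $|B|$ reaches $\tau$. Then
$$\tau\,\mathbb E|w_1|\ge\mathbb E[w_1B_{T\wedge1}]=\mathbb E\int_0^1\sigma_s\mathbf 1\{s<T\}\,ds.$$
Maximizing pointwise over $\sigma_s$ gives
$$\Lambda(f,\kappa)\le\int_0^1\frac{\mathbb P(T\le s)}{2\kappa(s)}\,ds.\tag{16}$$

The function $e^{x^2/2}\bar\Phi(x)$ is decreasing, and $1/s-1\ge1-s$. The reflection principle therefore gives
$$\delta\,\mathbb P(T\le s)\le4\delta\,\bar\Phi(\tau/\sqrt s)\le\kappa_*(s)^2,\qquad\kappa_*(s):=2\sqrt{\delta\bar\Phi(\tau)}\;e^{-\tau^2(1-s)/4}.$$
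Since $\kappa_*$ is positive, increasing and strictly convex, its piecewise linear interpolants are profiles. Lemma 2 and (16) now give, for each $\nu>0$,
$$\liminf\mathbb EQ_\nu(\Sigma,\ell_f)+\frac\nu2\ge1-\int_0^1\kappa_*\ge1-\frac8{\tau^2}\sqrt{\delta\bar\Phi(\tau)}.$$

By concentration, the same bound holds for $Q_\nu+\nu/2$, up to $o(1)$ in probability, simultaneously for all positive multiples $\nu\le2$ of a fixed small $\varepsilon$. Consider any $v$ with $\|Av\|_2=1$, and put $y=\|Xv\|_2/\sqrt n$. If $y>1$, there is nothing to prove. Otherwise choose such a $\nu\in[y,y+\varepsilon]$, for which $y^2/(2\nu)+\nu/2\le y+\varepsilon$. Since $\ell_f(v)=\tau\|v\|_1/\sqrt n$, part (a) follows on letting $\varepsilon\to0$. ∎

### 5.2 The Converse

As in Lemma 4, we cancel one column using many others, a familiar device for bounding diameters of random sections from below. Choose $\tau'\in(\tau/a,\tau_*)$, and define $e$ and $h_j$ as in the second half of that proof.

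For some $c>0$, with probability tending to one, at least $(2+c)n$ indices $j\ge2$ have $|h_j|>\tau'$. Given $We_1$ and $h$, the projections of the corresponding vectors $\operatorname{sign}(h_j)We_j$ onto $e^\perp$ are independent standard Gaussians. By Wendel's formula, their convex hull contains the origin with probability tending to one.

Thus there is a vector $z$ with $z_1=0$, $\|z\|_1=1$ and $Wz=re$ for some $r>\tau'$. Put $v=e_1-\|We_1\|_2\,z/r$. Then $Wv=0$, $\|v\|_2\ge1$ and $\|v\|_1\le(1+o(1))\sqrt n/\tau'$. Since $a>\tau/\tau'$, this vector violates the inequality. ∎

## 6. Conclusion

For Gaussian designs and symmetric norms that are small on coordinate vectors, arbitrary correlation costs asymptotically nothing in the restricted eigenvalue inequality. For the $\ell_1$ norm, the right penalty level is the upper $n/p$ quantile of the normal law. We have not obtained a rate for $\epsilon_n$, and we do not know how far the comparison extends to non-Gaussian or dependent rows.

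## Appendix A. Classical Inequalities

*Concentration.* An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$. The same holds for the lower tail, and the variance is at most $L^2$.

*Gordon (1988).* For continuous $F$ on the unit sphere, $g\sim N(0,I_n)$ and $h\sim N(0,I_p)$,
$$\mathbb E\min_x\{\|Wx\|_2+F(x)\}\ge\mathbb E\|g\|_2-\mathbb E\max_x\{h^Tx-F(x)\}.$$

*Gaussian correlation (Royen, 2014).* The standard Gaussian measure of a finite intersection of closed, centrally symmetric convex sets is at least the product of their measures.

*Wendel (1962).* The convex hull of $m$ independent standard Gaussian points in $\mathbb R^d$ misses the origin with probability $\mathbb P\{\mathrm{Bin}(m-1,1/2)\le d-1\}$.

## Appendix B. Cascades and Overlaps

For a random Gibbs measure, $\langle\cdot\rangle$ denotes the average over independent samples, called replicas. Each replica carries a unit vector $x^i$, and $R_{ij}=(x^i)^Tx^j$.

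**(B1) Cascades.** Fix $0=q_0<\dots<q_r=1$ and $0<m_1<\dots<m_r<1$. The Ruelle cascade is a random probability $(\varrho_\omega)$ on the leaves $\omega\in\mathbb N^r$. Two leaves have overlap $q_l$ if their longest common initial segment has length $l$. The overlap of two sampled leaves has a law $\zeta$ with $\zeta[0,q]=m_l$ on $[q_{l-1},q_l)$. Gaussian fields on the leaves are sums of independent increments along paths from the root.

Let $G_r$ be a function of these increments with $\mathbb Ee^{G_r}<\infty$. Put $G_{l-1}=m_l^{-1}\log\mathbb E_le^{m_lG_l}$, where $\mathbb E_l$ integrates over level $l$. Panchenko and Talagrand (2007, Lemma 3 and Theorems 6 and 7) give the following facts.

- The variable $\log\sum_\omega\varrho_\omega e^{G_r(\omega)}-G_0$ is a difference of two variables, each distributed as the logarithm of the total mass of the unnormalized cascade. So its mean is zero, and its variance is bounded in terms of the $m_l$.
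- After reweighting by $e^{G_r}$, the overlap law is still $\zeta$. The increments along a sampled path have conditional densities $e^{m_l(G_l-G_{l-1})}$ relative to their original laws. Given their overlap, two sampled paths follow these transitions together until they branch, and independently afterwards.

**(B2) Perturbation.** Let $g^{(k)}$, $k\ge1$, be independent centered Gaussian fields with covariances $R_{12}^k$. Let $O_i$ be finitely many uniformly bounded observables, possibly none. For parameters $u=(u_k,u_i')$ drawn independently and uniformly from $[1,2]$, put
$$H^{\rm pert}=n^{3/8}\sum_k2^{-k}u_kg^{(k)}+n^{3/4}\sum_iu_i'O_i.$$
This changes the expected log partition function by $O(n^{3/4})$. Suppose that the log partition function has variance $O(n)$, uniformly for parameters in $[0,3]$. Then for all $k\ge1$, $m\ge2$ and bounded functions $\psi$ of the overlaps of $m$ replicas,
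$$\mathbb E_u\Big|\mathbb E\langle\psi R_{1,m+1}^k\rangle-\frac1m\mathbb E\langle\psi\rangle\mathbb E\langle R_{12}^k\rangle-\frac1m\sum_{j=2}^m\mathbb E\langle\psi R_{1j}^k\rangle\Big|\to0.$$
These are the Ghirlanda–Guerra identities (Panchenko, 2013, Theorem 3.2). Their proof uses only that the vectors $x$ have unit length.

We also have $\mathbb E_u\mathbb E\langle|O_i-\mathbb E\langle O_i\rangle|\rangle\to0$. Indeed, the log partition function is convex in $u_i'$, with derivative $n^{3/4}\langle O_i\rangle$. Integrating its second derivative bounds the average Gibbs variance of $O_i$ by $O(n^{-3/4})$. Difference quotients with step $y=n^{-1/8}$ bound the average fluctuation of $\langle O_i\rangle$ by $O(y+n^{-1/4}/y)$.

By a diagonal argument, there are sets of parameters of probability tending to one on which all these errors tend to zero, for every monomial $\psi$. We call a sequence of parameters from these sets *regular*.

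The variance hypothesis holds in Lemmas 2 and 3. Adding a row $g$ lowers the log partition function by an amount between $0$ and $\beta\langle(g^Tx)^2\rangle/(2\nu)$, which has bounded second moment. By the Poisson Poincaré inequality, the rows contribute variance $O(n)$; see Last and Penrose (2017) for this inequality and the Mecke formula. The Gaussian perturbation contributes $O(n^{3/4})$. The cascade with its fields contributes $O(1)$, by (B1). The Efron–Stein inequality adds these contributions. The same row bound shows that changing $o(n)$ rows changes the expected log partition function by $o(n)$.

**(B3) Limits of overlaps.** Suppose the overlap array converges in law along a regular sequence. Then the limit law $\zeta$ of $R_{12}$ is supported on $[0,1]$. The limiting array is also the limit of the arrays of any cascades whose overlap laws converge weakly to $\zeta$, and such cascades exist. These are consequences of the positivity and ultrametricity theorems (Panchenko, 2013, Theorems 2.13–2.17).

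**(B4) Continuity.** Let $V_n>0$ be random functions with $\mathbb E\langle V_n^2+(\log V_n)^2\rangle$ bounded. Suppose that their values on the sequence of replicas converge jointly in law. Then $\mathbb E\log\langle V_n\rangle$ converges to a limit determined by that law.

Indeed, $\langle V_n\rangle$ is within $O(m^{-1/2})$ in $L^2$ of its average over $m$ replicas, so it converges in law. Its logarithm lies between $\langle\log V_n\rangle$ and $\langle V_n\rangle$, so it is bounded in $L^2$. The same argument applies to ratios $\langle\psi_nV_n(x^1)V_n(x^2)\rangle/\langle V_n\rangle^2$, provided that the values of $\psi_n$ converge jointly with those of $V_n$, and that the ratio and the integrand of its numerator are bounded in $L^2$.

We finish with the effect of adding rows. For a law $\zeta$ on $[0,1]$, put
$$b_\zeta(q)=\Big(\nu+\beta\int_q^1\zeta[0,t]\,dt\Big)^{-1},\qquad s_\zeta(q)=\int_0^{q_+}b_\zeta^2.\tag{17}$$

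**Lemma 5.** *In the setting of (B3), let $z_i(x)=g_i^Tx$ for fresh standard Gaussian rows $g_1,g_2$.*

*(a) We have $\mathbb E\log\langle e^{-\beta z_1^2/2\nu}\rangle\to-\frac\beta2\int_0^1b_\zeta$. The formula is exact for a cascade with overlap law $\zeta$.*

*(b) Let $\langle\cdot\rangle'$ be the measure reweighted by $e^{-\beta(z_1^2+z_2^2)/2\nu}$. Then $\mathbb E\langle D_1D_2\rangle'\to0$, both for $D_i=z_i(x^1)z_i(x^2)/\nu^2-s_\zeta(R_{12})$ and for $D_i=z_i(x^1)^2/\nu^2-s_\zeta(1)$.*

**Proof.** First consider a cascade, on which the $z_i$ are independent fields with covariance equal to the overlap. Write $b=b_\zeta$. Since $b'=\beta\zeta[0,q]b^2$ and $b(1)=1/\nu$, the function
$$G(q,z)=-\frac\beta2\Big(b(q)z^2+\int_q^1b\Big)$$
solves $\partial_qG+\frac12(G_{zz}+\zeta[0,q]G_z^2)=0$ with $G(1,z)=-\beta z^2/(2\nu)$. It therefore gives the recursion in (B1), and $G(0,0)$ is the value in (a).

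After reweighting, the field along a sampled path follows $dz=-\beta\zeta[0,q]\,b\,z\,dq+dB_q$. Hence $d(bz)=b\,dB$ and $z(1)/\nu=\int_0^1b\,dB$. Two paths with overlap $q$ share $B$ up to time $q$. Given the overlap, $D_1$ and $D_2$ are thus centered. They are also independent, because the reweighting factors over the two fields. So $\mathbb E\langle D_1D_2\rangle'=0$.

The general case follows from (B3) and (B4), since $b_\zeta$ and $s_\zeta$ are continuous in $\zeta$ in the uniform norm. For the required moment bounds, observe that the weight decreases in $z_1^2+z_2^2$. By Chebyshev's association inequality, reweighting cannot increase any moment of $z_1^2+z_2^2$. The same observation applies to a single row. ∎
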